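# On Storage Functions in Infinite-Horizon Optimal Control – Sharp Regularity, Willems' Inequality and Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how smooth a storage function of a strictly dissipative Optimal Control Problem (OCP) can be chosen. We consider smooth data, compact state and input constraints, and an interior optimal steady state at which the linearization is stabilizable and the Hamiltonian has a nonsingular Hessian in the input. Suppose that some bounded function, continuous at the steady state, certifies strict dissipativity along all admissible relaxed trajectories. We prove that a function of class $\mathcal C^2$ does so as well. The Hessians of such functions at the steady state are exactly the solutions of Willems' linear matrix inequality. Neither hyperbolicity nor a quadratic dissipation rate is assumed. The result is sharp: no modulus of continuity of the Hessian can be guaranteed, and polynomial data need not admit a $\mathcal C^3$ storage function. The proof rests on a center manifold reduction principle for dissipativity. As a consequence, the optimal adjoints have Riccati asymptotics. If the value function is finite, continuous and attained, and the steady-state input uniquely minimizes the Hamiltonian, then uniform asymptotic stability of the optimal solutions is equivalent to the existence of a $\mathcal C^2$ strict storage function.

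## 1 Introduction

In his work on least squares optimal control, Willems (1971) described dissipativity of linear-quadratic problems by a Linear Matrix Inequality (LMI), whose solutions are the quadratic storage functions. His theory includes the *critical case*, in which the Hamiltonian matrix has imaginary eigenvalues and the LMI has no strict solution. Strict dissipativity of nonlinear OCPs has since become a standard hypothesis in turnpike theory and in economic model predictive control (Angeli et al., 2012; Grüne, 2022). Nonlinear storage functions, however, are obtained as values of variational problems (Willems, 1972), and nothing in this construction makes them differentiable.

Faulwasser and Kellett (2021) extend Willems' analysis to nonlinear infinite-horizon OCPs. They relate strict dissipativity, stability of optimal solutions and convergence of adjoints. Their equivalence theorem presupposes that the value function and a storage function are $\mathcal C^2$ near the optimal steady state, and they ask what regularity of storage functions can be derived beyond continuity. For Lyapunov functions the analogous question was settled by Kurzweil (1956) and Massera (1956). There, smoothness at the equilibrium can be obtained by composing with a flat scalar function. This does not work for storage functions, because the supply rate is fixed.

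We answer the question for smooth, compactly constrained OCPs with an interior optimal steady state, a stabilizable linearization and nonsingular $H_{uu}$. The starting point is any bounded strict storage function that is valid along relaxed trajectories and continuous at the steady state. Our main result, Theorem 8, says that *every solution of Willems' LMI is then the Hessian of a global $\mathcal C^2$ strict storage function*. Examples show that $\mathcal C^2$ cannot be improved, and that neither stabilizability nor nonsingularity can simply be dropped.

A strict solution of the LMI directly gives a quadratic storage function near the steady state. The difficulty is therefore the critical case, where the dissipation rate may vanish to infinite order and cannot absorb any Taylor remainder. We reduce the dissipation inequality to a center manifold (Theorem 6). There we regularize by a Hamiltonian flow whose duration tends to infinity at the steady state, and which preserves the inequality exactly (Proposition 5).

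Section 2 states the problem. Section 3 contains the results and the examples, including the consequences for adjoints and for stability. Earlier work is discussed in Section 4, and Section 5 concludes.

## 2 Problem statement

We consider the OCP

$$
\begin{aligned}
&V_\infty(x_0)\doteq\inf\ \liminf_{T\to\infty}\int_0^T\ell(x(t),u(t))\,dt\\
&\text{subject to}\quad \dot x=f(x,u),\quad x(0)=x_0,\quad z=(x,u)\in\mathbb Z\doteq\mathbb X\times\mathbb U .
\end{aligned}\tag{1}
$$

The sets $\mathbb X\subset\mathbb R^n$ and $\mathbb U\subset\mathbb R^m$ are compact, and $f,\ell$ are $\mathcal C^\infty$ on $\mathbb R^{n+m}$. Inputs may be relaxed (Warga, 1972): $u(t)$ is a probability measure on $\mathbb U$, and any expression containing $u(t)$ is averaged with respect to it. The admissible pairs on a finite interval then form a compact set.

We fix a steady state $\bar z=(\bar x,\bar u)\in\operatorname{int}\mathbb Z$ and normalize $\ell(\bar z)=0$.

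### 2.1 Dissipativity of OCPs

**Definition 1 (Storage functions).** A bounded function $S:\mathbb X\to\mathbb R$ is a *strict storage function* if there is $\alpha\in\mathcal K_\infty$ such that

$$
S(x(T))-S(x(0))\le\int_0^T\ell(z(t))-\alpha(|z(t)-\bar z|)\,dt \tag{sDI}
$$

along every admissible pair on every interval $[0,T]$. It is a *storage function* if this holds with $\alpha=0$.

Since $\mathbb Z$ is compact, a $\mathcal C^1$ function is a strict storage function if

$$
\nabla S(x)^\top f(x,u)<\ell(x,u)\qquad\text{on }\mathbb Z\setminus\{\bar z\}. \tag{2}
$$

Conversely, a storage function satisfies $\nabla S^\top f\le\ell$ for all $u\in\mathbb U$ at each interior point of $\mathbb X$ where it is differentiable.

**Assumption 1 (Strict dissipativity).** There is a strict storage function which is continuous at $\bar x$.

**Assumption 2 (Stabilizability).** The pair $(A,B)\doteq(f_x,f_u)(\bar z)$ is stabilizable.

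**Remark 1 (On Assumption 1).** If $(A,B)$ is controllable, continuity at $\bar x$ is automatic, since nearby states can be steered to and from $\bar x$ at small cost. Faulwasser and Kellett (2021) impose (sDI) only along optimal pairs. We impose it along all admissible pairs, which is necessary for (2). Theorem 10 gives a criterion in terms of optimal pairs.

### 2.2 Optimality conditions and Willems' inequality

Let $H(\lambda,x,u)\doteq\ell(x,u)+\lambda^\top f(x,u)$. An *adjoint* of a pair with $x(t)\in\operatorname{int}\mathbb X$ is a solution of $\dot\lambda=-H_x$ for which $u(t)$ minimizes $H(\lambda(t),x(t),\cdot)$ over $\mathbb U$ almost everywhere.

Under Assumption 1, $\bar z$ minimizes $\ell$ among the steady states in $\mathbb Z$. Under Assumption 2, the matrix $[A\ B]$ has full row rank. Hence there is a unique $\bar\lambda$ with

$$
H_x(\bar\lambda,\bar z)=0,\qquad H_u(\bar\lambda,\bar z)=0. \tag{3}
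$$

Let $Q,N,R$ be the blocks $H_{xx},H_{xu},H_{uu}$ at this point, and let $q(x,u)\doteq\frac12x^\top Qx+x^\top Nu+\frac12u^\top Ru$. We write $\mathcal P$ for the set of symmetric solutions of

$$
\begin{bmatrix}Q-A^\top P-PA&N-PB\\ (N-PB)^\top&R\end{bmatrix}\succeq0. \tag{LMI}
$$

Thus $P\in\mathcal P$ means that $x^\top P(Ax+Bu)\le q(x,u)$ for all $(x,u)$.

**Assumption 3 (Nonsingularity).** $\det R\ne0$.

If $A+BF$ is Hurwitz, let $\frac12\xi^\top K_F\xi$ be the integral of $q(x,Fx)$ along $x(t)=e^{(A+BF)t}\xi$, $t\ge0$. For $R\succ0$ we use two classical facts about the Riccati equation

$$
A^\top K+KA+Q-(KB+N)R^{-1}(KB+N)^\top=0. \tag{ARE}
$$

**(F1)** (Willems, 1971). Let $(A,B)$ be controllable, and let $\int_0^Tq\,dt\ge0$ along all solutions of $\dot x=Ax+Bu$ with bounded input and $x(0)=x(T)=0$. Then (ARE) has a symmetric solution $K$ for which $A-BR^{-1}(KB+N)^\top$ has its spectrum in the closed left half-plane.

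**(F2)** (Lancaster and Rodman, 1995, Chap. 9). Let $(A,B)$ be stabilizable and $\mathcal P\ne\emptyset$. Then (ARE) has a maximal symmetric solution $K^+$. With $F^+\doteq-R^{-1}(K^+B+N)^\top$, the matrix $A^+\doteq A+BF^+$ has its spectrum in the closed left half-plane. Newton's iteration yields stabilizing feedbacks $F_j$ with $K_{F_j}\to K^+$.

The critical case is the one in which $A^+$ has imaginary eigenvalues.

## 3 Results

We shift $\bar z$ to the origin and normalize $S(0)=0$. The letters $c,C$ denote positive constants, and $\mathcal B_r$ is the closed ball of radius $r$ around $0$. The symbol $\partial$ denotes the superdifferential of a semiconcave function or the subdifferential of a semiconvex one.

### 3.1 A semiconvex storage function

Let Assumption 1 hold, and consider an admissible pair on $[0,\infty)$ with cost $J<\infty$. Then $\alpha(|z(t)|)$ is integrable and $x(\cdot)$ is Lipschitz, so $x(t)\to0$. As $\int_0^T\ell\,dt-S(x(T))$ is nondecreasing in $T$, the lower limit in (1) is a limit, and

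$$
\int_0^\infty\alpha(|z(t)|)\,dt\le J+S(x_0). \tag{4}
$$

If the left side of (4) tends to zero, then so does

$$
\|z\|_*\doteq\sup_{t\ge0}\Big(|x(t)|+\int_t^{t+1}|u(s)|\,ds\Big).
$$

For smooth $\varphi$ with $\varphi(0)=0$, *rotation by $\varphi$* replaces $(\ell,S,V_\infty,\lambda)$ by $(\ell+\nabla\varphi^\top f,\ S+\varphi,\ V_\infty-\varphi,\ \lambda-\nabla\varphi)$. We rotate by $\bar\lambda^\top x$, so that $\bar\lambda=0$ and $\ell=q+O(|z|^3)$. Theorems 8–10 are stated in the original variables.

**Lemma 1 ((sDI) ⇒ semiconcavity of $V_\infty$).** *Let Assumptions 1 and 2 hold, let $A+BF$ be Hurwitz, and let $\varepsilon>0$. Then $V_\infty(x)-\frac12x^\top(K_F+\varepsilon I)x$ is finite and concave near $0$. Moreover, $V_\infty(0)=0$, and the Lipschitz constant of $V_\infty$ on $\mathcal B_r$ tends to zero with $r$.*

*Proof.* The feedback $u=Fx$ gives $V_\infty(x)\le C|x|^2$ near $0$, and (4) gives $V_\infty\ge-S$. Hence $V_\infty(0)=0$. By (4), almost optimal pairs from $x_0$ satisfy $\|z\|_*\to0$ as $x_0\to0$. Assumption 1 is not used beyond this point.

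Take such a pair, with cost $J$. Let $\chi$ be a smooth cutoff which is supported in $\operatorname{int}\mathbb U$ and equals $1$ near $0$. Starting from $x_0+\xi$, apply the input $u+\chi(u)Fy$, where $y$ is the deviation from $x(t)$. Then

$$
\dot y=f(x+y,\,u+\chi(u)Fy)-f(x,u),\qquad y(0)=\xi.
$$

The right side vanishes at $y=0$ and has uniformly bounded derivatives for small $y$. Its Jacobian $A_F(t)$ at $y=0$ satisfies $\int_t^{t+1}|A_F-A-BF|\le C\|z\|_*$. By Gronwall's inequality there are $r,C,\rho>0$, independent of the pair, such that the $\xi$-derivatives of $y(t)$ of orders one to three are bounded by $Ce^{-\rho t}$ whenever $|\xi|,\|z\|_*\le r$.

For small $r$ the new pair is admissible. Its cost is $J+j(\xi)$, where

$$
j(\xi)=\int_0^\infty\ell(x+y,\,u+\chi(u)Fy)-\ell(x,u)\,dt .
$$

The function $j$ is uniformly bounded in $\mathcal C^3$, and $j(0)=0$. As $\|z\|_*\to0$, we have $\nabla j(0)\to0$ and $\nabla^2j(0)\to K_F$.

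Let $J\to V_\infty(x_0)$, and let $\lambda_0$ be a limit point of $\nabla j(0)$. For all $x_0,\xi$ in a ball depending only on $F$ and $\varepsilon$, we obtain

$$
V_\infty(x_0+\xi)\le V_\infty(x_0)+\lambda_0^\top\xi+\tfrac12\xi^\top(K_F+\varepsilon I)\xi .
$$

This proves concavity. The last assertion follows because $\lambda_0\to0$ as $x_0\to0$. ∎

We express dissipation inequalities through the function

$$
h(x,p)\doteq\max_{u\in\mathbb U}\big(p^\top f(x,u)-\ell(x,u)\big).
$$

**Lemma 2 (A semiconvex strict subsolution).** *Let Assumptions 1 and 2 hold. There is a function $S_0$ near $0$ such that $-S_0$ has all the properties of $V_\infty$ stated in Lemma 1, and*

$$
p^\top f(z)\le\ell(z)-\kappa(z)\qquad\text{for all }p\in\partial S_0(x),\ u\in\mathbb U, \tag{5}
$$

*where $\kappa$ is smooth and positive for $z\neq0$. If Assumption 3 holds as well, then*

$$
\ell(0,u)>0\ \text{ on }\mathbb U\setminus\{0\},\qquad R\succ0,\qquad\mathcal P\ne\emptyset. \tag{6}
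$$

*Proof.* Choose a smooth $\kappa$ which vanishes to infinite order at $0$ and satisfies $0<\kappa(z)\le\alpha(|z|)/2$ elsewhere on $\mathbb Z$. The cost $\ell-\kappa$ satisfies Assumption 1 and has the same quadratic part as $\ell$. Let $-S_0$ be its value function, to which Lemma 1 applies. Dynamic programming gives $S_0(x(t))-S_0(x(0))\le\int_0^t\ell-\kappa$. Taking constant inputs and letting $t\downarrow0$ yields (5).

At $x=0$, $p=0$, inequality (5) gives the first claim in (6). Hence $R\succeq0$, and Assumption 3 gives $R\succ0$.

Let $(\xi,v)$ solve the linearized system with $v$ bounded and $\xi(0)=\xi(T)=0$. The input $\varepsilon v$ steers the nonlinear system from $0$ to $x(T)=O(\varepsilon^2)$. Therefore

$$
\varepsilon^2\int_0^Tq(\xi,v)\,dt+O(\varepsilon^3)\ge S_0(x(T))\ge-C\varepsilon^4,
$$

and the integral is nonnegative. In a Kalman decomposition, (F1) solves the controllable block of (ARE). The other blocks are Sylvester equations, which are solvable because the uncontrollable modes are stable. Any symmetric solution $K$ of (ARE) gives $-K\in\mathcal P$. ∎

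### 3.2 Reduction to the center manifold

In this subsection we assume only (3), (6) and Assumption 2. Using (F2), we rotate once more, by $\frac12x^\top K^+x$. Afterwards $K^+=0$ and $q=\frac12(u-F^+x)^\top R(u-F^+x)$.

By (6) and the implicit function theorem, the maximizer defining $h$ is unique and smooth for small $(x,p)$. Its linear part is $F^+x+R^{-1}B^\top p$. Thus $h$ is smooth near $0$ and equals, up to cubic terms,

$$
h_2(x,p)=p^\top A^+x+\tfrac12p^\top Gp,\qquad G\doteq BR^{-1}B^\top .
$$

Note that $P\in\mathcal P$ if and only if $h_2(x,Px)\le0$ for all $x$.

Choose linear coordinates $x=(x_c,x_s)\in\mathbb R^d\times\mathbb R^{n-d}$ in which $A^+=\operatorname{diag}(A_c,A_s)$, where $A_c$ has imaginary spectrum and $A_s+A_s^\top\prec0$. Either block may be absent, and then the steps concerning it are void.

**Lemma 3 (Normal form).**

*(i) Every $P\in\mathcal P$ has the form $\operatorname{diag}(0,P_s)$ with $P_s\succeq0$.*

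*(ii) There are a matrix $Y\succ0$ with diagonal blocks $\gamma I$, and symplectic $\mathcal C^3$ coordinates $(a,b,p_a,p_b)$ near $0$ with linear part $(x,p)\mapsto(x+Yp,p)$, in which*

$$
h=h_c(w)+h_s(\zeta)+O\big(|(w,\zeta)|\,|\zeta|^2\big),\qquad w=(a,p_a),\quad\zeta=(b,p_b). \tag{7}
$$

*Here $h_c\in\mathcal C^3$ and, for symmetric matrices $\tilde G_c,\tilde G_s$,*

$$
h_c=p_a^\top A_ca+\tfrac12p_a^\top\tilde G_cp_a+O(|w|^3),\qquad h_s=p_b^\top A_sb+\tfrac12p_b^\top\tilde G_sp_b .
$$

*(iii) The smallest eigenvalue of $\Gamma_t\doteq\int_0^te^{A_cs}\tilde G_ce^{A_c^\top s}ds$ tends to infinity with $t$.*

*Proof.* (i) Integrating (LMI) along a stable closed loop gives $P\succeq-K_F$. Hence $P\succeq0$ by (F2).

Put $M=PA^++A^{+\top}P+PGP\preceq0$. If $Px=0$, then $x^\top Mx=0$, so $0=Mx=PA^+x$. Thus $\ker P$ is $A^+$-invariant. Suppose that it does not contain $\{x_s=0\}$. Then there are a complex vector $v$ and $\mu\in i\mathbb R$ with $Pv\ne0$ and $PA^+v=\mu Pv$. Now $0\ge v^*Mv=v^*PGPv$ implies $B^\top Pv=0$ and $Mv=0$. The latter reads $A^{+\top}Pv=-\mu Pv$, which contradicts stabilizability.

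(ii) The shear $x\mapsto x+Yp$ replaces $G$ in $h_2$ by $\tilde G=G-A^+Y-YA^{+\top}$. Choose the off-diagonal block of $Y$ to solve $A_cY_{cs}+Y_{cs}A_s^\top=G_{cs}$, and choose $\gamma$ so large that $Y\succ0$. Then $\tilde G=\operatorname{diag}(\tilde G_c,\tilde G_s)$.

The linearized Hamiltonian system now splits into a $w$-part with imaginary spectrum and a hyperbolic $\zeta$-part. The center manifold theorem (Kelley, 1967) gives a locally invariant $\mathcal C^5$ graph $\zeta=\psi(w)$ with $\psi=O(|w|^2)$.

To flatten this graph symplectically, put $g^t=\zeta-t\psi(w)$ for $t\in[0,1]$. The matrix $D_t$ of Poisson brackets $\{g_i^t,g_j^t\}$ is invertible near $0$. The time-dependent Hamiltonian $(D_t^{-1}\psi)^\top g^t$ is $\mathcal C^4$ and of order $O(|(w,\zeta)|^3)$, and along its flow $\frac d{dt}g^t=O(|g^t|)$. Its time-one map is therefore symplectic, $\mathcal C^3$ and tangent to the identity, and it sends $\{\zeta=0\}$ to the center manifold.

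In the resulting coordinates $\{\zeta=0\}$ is invariant, which means $h_\zeta(w,0)=0$. Taylor's formula gives (7) with $h_c=h(\cdot,0)$.

(iii) Let $G_c=B_cR^{-1}B_c^\top$ be the center block of $G$, and put $W_t^\pm=\int_0^te^{\pm A_cs}G_ce^{\pm A_c^\top s}ds$. The pair $(A_c,B_c)$ is controllable. So for $v\ne0$ the function $B_c^\top e^{\pm A_c^\top s}v$ is a nonzero exponential polynomial with imaginary exponents, and it is not square integrable. By monotonicity in $t$ and compactness of the unit sphere, the smallest eigenvalues of $W_t^\pm$ tend to infinity.

Since $\tilde G_c=G_c-\gamma(A_c+A_c^\top)$, we have

$$
\Gamma_t=e^{A_ct}(W_t^--\gamma I)e^{A_c^\top t}+\gamma I\succeq\tfrac12W_t^+
$$

as soon as $W_t^-\succeq2\gamma I$. ∎

A *secant* of a set $L\ni0$ in phase space is a difference $\Delta=(\Delta x,\Delta p)$ of two of its points. In estimates for secants, $o(1)$ refers to the limit in which both points tend to $0$.

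**Lemma 4 (Symplectic images of subdifferentials).** *Let $L$ be the graph of $\partial\Phi$, where $\Phi$ is semiconvex near $0$ and $\partial\Phi(0)=\{0\}$. Let $\Psi$ be a homeomorphism between neighborhoods of $0$ which fixes $0$ and is a symplectic $\mathcal C^1$ diffeomorphism off $0$. Suppose that the secants of $\Psi(L)$ near $0$ satisfy $|\Delta p|\le C|\Delta x|$. Then $\Psi(L)$ is, near $0$, the graph of the gradient of a $\mathcal C^{1,1}$ function.*

*Proof.* For small $\varepsilon>0$, the map $(x,p)\mapsto x+\varepsilon p$ identifies $L$ near $0$ with an open subset of the state space (Minty, 1962). The projection of $\Psi(L)$ to the state space is continuous and injective, hence open by invariance of domain. So $\Psi(L)$ is locally the graph of a Lipschitz map $\pi$.

Along a Lipschitz curve in $L$ we have $\frac d{dt}\Phi(x)=p^\top\dot x$ almost everywhere. Thus $\oint p^\top dx=0$ on Lipschitz loops in $L$. The map $\Psi$ preserves these integrals on small loops away from $0$. Hence the Jacobian of $\pi$ is symmetric almost everywhere, and $\pi$ is a gradient. ∎

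We also use the standard *graded mollification* $\tilde\Phi=\sum_j\chi_j\,(\Phi*\eta_j)$ of a Lipschitz function $\Phi$, with $\tilde\Phi(0)=\Phi(0)$. Here $(\chi_j)$ is a locally finite smooth partition of unity on a punctured ball, and the $\eta_j$ are mollifiers.

Let $\varepsilon(x)>0$ be continuous for $x\neq0$. For sufficiently narrow mollifiers, $|\tilde\Phi-\Phi|\le\varepsilon$, and $\nabla\tilde\Phi(x)$ is within $\varepsilon(x)$ of an average of $\nabla\Phi$ over $x+\mathcal B_{\varepsilon(x)}$. Where $\Phi$ is $\mathcal C^{1,1}$, the same holds for Hessians. With $\varepsilon$ small enough, this has two consequences:

- If $\nabla\Phi$ has a limit at $0$, then $\tilde\Phi\in\mathcal C^1$. If $\Phi$ is $\mathcal C^{1,1}$ near $0$ and $\nabla^2\Phi$ has a limit at $0$, then $\tilde\Phi\in\mathcal C^2$. The limits are retained.
- Strict inequalities $k(x,\nabla\Phi)<0$ for $x\ne0$, with $k$ continuous, are preserved if $\Phi\in\mathcal C^1$. They are also preserved if $k$ is convex in $p$ and they hold almost everywhere with a continuous positive margin.

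The next result is the central step. It turns a one-sided bound on the Hessian into continuity of the Hessian, and it needs no quantitative margin in the inequality.

**Proposition 5 (Regularization by a flow of unbounded duration).** *Let $\Phi$ be $\mathcal C^{1,1}$ near $0\in\mathbb R^d$, with $\nabla\Phi(0)=0$ and*

$$
h_c(a,\nabla\Phi(a))<0\qquad\text{for small }a\ne0. \tag{8}
$$

*Suppose that the secants of the graph of $\nabla\Phi$ satisfy $\Delta p_a^\top\Delta a\ge-o(1)|\Delta|^2$. Then (8) has a $\mathcal C^2$ solution whose gradient and Hessian vanish at $0$.*

*Proof.* Let $L$ be the graph of $\nabla\Phi$. Let $\omega(r)\downarrow0$ bound the factor $o(1)$ for pairs of points in $L\cap\mathcal B_r$.

*Step 1: the flow.* For small $w\ne0$ put

$$
s(w)=\log(1/|w|),\qquad \tau(w)=\vartheta(\log\log s(w)).
$$

Here $\vartheta$ is smooth, nondecreasing and unbounded, with $1\le\vartheta(y)\le y$ and $|\vartheta'|,|\vartheta''|\le1$ for large $y$. We let $\vartheta$ grow so slowly that $\omega(|w|)\le e^{-\tau(w)^2}$ for small $w$. By construction,

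$$
\frac1s\le e^{-\tau^2},\qquad |w||\nabla\tau|+|w|^2|\nabla^2\tau|\le\frac{C}{s\log s}. \tag{9}
$$

In particular, $\tau$ changes by $O(1/s)$ when $s$ changes by at most $\log s$.

Let $X$ be the Hamiltonian vector field of the product $\tau h_c$. Let $\mathcal H$ be the matrix of the linear system

$$
\dot a=A_ca+\tilde G_cp_a,\qquad\dot p_a=-A_c^\top p_a. \tag{10}
$$

From (9) and $h_c\in\mathcal C^3$ we get

$$
X(w)=\tau\mathcal Hw+O(|w|/s),\qquad DX(w)=\tau\mathcal H+O(1/s).
$$

Along the flow of $X$ we have $|\dot s|\le C\log\log s$. Hence small nonzero orbits exist for $|t|\le1$ and avoid $0$, and $\tau$ changes along them by $O(1/s)$.

The time-one map $\Psi$, extended by $\Psi(0)=0$, is thus a homeomorphism near $0$ and symplectic off $0$. It conserves $\tau h_c$. As $\tau>0$, *it preserves the sign of $h_c$.*

*Step 2: the action on secants.* Fix $w$, and write $s=s(w)$, $\tau=\tau(w)$ and $E=e^{\tau\mathcal H}$. Gronwall's inequality gives

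$$
|\Psi(w)-Ew|\le e^{C\tau}|w|/s,\qquad|D\Psi(w)-E|\le e^{C\tau}/s .
$$

We claim that, with a larger $C$,

$$
|\Psi(w)-\Psi(w')-E(w-w')|\le\frac{e^{C\tau}}s|w-w'|\qquad\text{whenever }|w'|\le|w|. \tag{11}
$$

If $|w'|\ge|w|/s$, join the two points by a path of length at most $C|w-w'|$ in the shell with radii $|w|/s$ and $|w|$. This is possible because $2d\ge2$. On the shell $\tau$ varies by $O(1/s)$, so integration of $D\Psi$ gives (11).

If $|w'|<|w|/s$, use that $|w'|e^{C\tau(w')}$ increases with $|w'|$ near $0$. This gives $|\Psi(w')|+|Ew'|\le e^{C\tau}|w|/s$. Since $|w-w'|\ge|w|/2$, (11) follows again.

*Step 3: the image is flat at the origin.* Let $w,w'\in L$ with $|w'|\le|w|$. Put $\Delta=w-w'$ and $E\Delta=(\xi,\pi)$. Along (10) we have $\frac d{dt}p_a^\top a=p_a^\top\tilde G_cp_a$. Therefore

$$
\pi^\top\Gamma_\tau\pi=\pi^\top\xi-\Delta p_a^\top\Delta a\le\tfrac12|E\Delta|^2+e^{-\tau^2}|\Delta|^2 .
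$$

Since $|\Delta|\le e^{C\tau}|E\Delta|$, the right side is at most $|E\Delta|^2$ for small $w$. As $\tau\to\infty$ for $w\to0$, Lemma 3(iii) gives $|\pi|=o(1)|E\Delta|$.

By (9) and (11), $\Psi(w)-\Psi(w')$ differs from $E\Delta$ by $o(1)|E\Delta|$. So the secants of $\Psi(L)$ satisfy $|\Delta p_a|\le o(1)|\Delta a|$.

By Lemma 4, $\Psi(L)$ is the gradient graph of a $\mathcal C^{1,1}$ function whose gradient and Hessian tend to zero at $0$. This function solves (8) by Step 1. Graded mollification makes it $\mathcal C^2$. ∎

**Theorem 6 (Reduction principle).** *Let (3), (6) and Assumption 2 hold. The following statements are equivalent.*

*(i) Assumption 1 holds with $\mathbb X$ replaced by some ball $\mathcal B_r\subset\mathbb X$.*

*(ii) The $d$-dimensional inequality (8) has a $\mathcal C^2$ solution whose gradient and Hessian vanish at $0$.*

*(iii) For every $P\in\mathcal P$ there is a $\mathcal C^2$ function $S$ near $0$ with $\nabla S(0)=0$, $\nabla^2S(0)=P$ and $h(x,\nabla S(x))<0$ for $x\ne0$.*

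*Proof.* (i) ⇒ (ii). Let $L$ be the graph of $\partial S_0$ from Lemma 2. Then $h<0$ on $L\setminus\{0\}$. Since $K_{F_j}\to K^+=0$, the secants of $L$ satisfy $\Delta p^\top\Delta x\ge-o(1)|\Delta|^2$.

Pass to the coordinates of Lemma 3, and write $y=(a,b)$, $p=(p_a,p_b)$. Because $Y\succ0$, the secants now satisfy

$$
\Delta p^\top\Delta y\ge c|\Delta p|^2-o(1)|\Delta|^2 . \tag{12}
$$

By Lemma 4, $L$ is the graph of $\nabla\Phi$ for some $\mathcal C^{1,1}$ function $\Phi(a,b)$.

Fix $\sigma>0$ so small that $h_s(b,-\sigma b)\ge c|b|^2$. By (12), the Lipschitz map $\nabla_b\Phi(a,b)+\sigma b$ is strongly monotone in $b$ near $0$. It therefore has a unique small zero $b(a)$, which is Lipschitz in $a$, with $b(0)=0$. Define

$$
\Phi_c(a)=\Phi(a,b(a))+\tfrac\sigma2|b(a)|^2 .
$$

Then $\nabla\Phi_c(a)=\nabla_a\Phi(a,b(a))$ is Lipschitz. At the point of $L$ over $(a,b(a))$ we have $p_b=-\sigma b$. So (7) gives $h_c(a,\nabla\Phi_c(a))\le h<0$ for small $a\ne0$. For two such points,

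$$
\Delta p_a^\top\Delta a=\Delta p^\top\Delta y+\sigma|\Delta b|^2\ge-o(1)|\Delta a|^2 .
$$

Proposition 5 now yields (ii).

(ii) ⇒ (iii). Let $\Phi_c$ be the solution in (ii), and let $P=\operatorname{diag}(0,P_s)\in\mathcal P$. For small fixed $\varepsilon>0$, the matrix $P'=\operatorname{diag}(0,\varepsilon I)$ satisfies $h_2(x,P'x)\le-c|x_s|^2$. For $\theta\in[0,1]$ write $(1-\theta)P+\theta P'=\operatorname{diag}(0,P_\theta)$. By convexity of $h_2$ in $p$, we have $h_2\le-c\theta|x_s|^2$ on the graph of this matrix.

The shear maps this graph onto $\{p_a=0,\ p_b=\Pi_\theta b\}$, where $\Pi_\theta=P_\theta(I+\gamma P_\theta)^{-1}$ is symmetric and smooth in $\theta$. Consequently

$$
h_s(b,\Pi_\theta b)\le-c\theta|b|^2 .
$$

Now let $\theta(y)=1/\log(1/|y|)$, so that $|y||\nabla\theta|+|y|^2|\nabla^2\theta|\le C\theta^2$. The function

$$
\Phi^*(y)=\Phi_c(a)+\tfrac12b^\top\Pi_{\theta(y)}b
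$$

is $\mathcal C^2$, with Hessian $\operatorname{diag}(0,\Pi_0)$ at $0$. Its gradient is $(\nabla\Phi_c,\Pi_\theta b)+O(\theta^2|b|^2/|y|)$. Since $\nabla h=O(|y|)$ at the points involved, (7) gives

$$
h(y,\nabla\Phi^*(y))\le h_c(a,\nabla\Phi_c(a))-\big(c\theta-C|y|-C\theta^2\big)|b|^2<0
$$

for small $y\ne0$.

The graph of $\nabla\Phi^*$ is a Lagrangian $\mathcal C^1$ manifold. In the coordinates $(x,p)$ it is tangent at $0$ to the graph of $P$. Hence it is locally the graph of $\nabla S$, with $S$ as in (iii).

(iii) ⇒ (i). By (6), the set $\mathcal P$ is nonempty, and $S$ satisfies (2) on $\mathcal B_r\times\mathbb U$ for small $r$. ∎

### 3.3 Converse results: smooth storage functions

**Lemma 7 (Local ⇒ global).** *Let Assumption 1 hold, and let $k\in\{1,2\}$. Let $S_{\rm loc}\in\mathcal C^k$ satisfy (2) for $x\in\mathcal B_r\subset\operatorname{int}\mathbb X$. Then (2) has a solution in $\mathcal C^k(\mathbb R^n)\cap\mathcal C^\infty(\mathbb R^n\setminus\{0\})$ whose derivatives at $0$ up to order $k$ agree with those of $S_{\rm loc}$.*

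*Proof.* Let $S,\alpha$ be given by Assumption 1, and let $S_{\rm loc}(0)=0$. Choose successively:

- a smooth cutoff $\chi\ge0$ supported in $\mathcal B_{r/2}$ and equal to $1$ on $\mathcal B_{r/4}$;
- $\delta>0$ with $\delta|\nabla\chi||f|\le\alpha(|x|)/2$ on $\mathbb Z$;
- $\rho\in(0,r/4)$ with $|S|,|S_{\rm loc}|\le\delta/8$ on $\mathcal B_\rho$.

Put $\eta=\alpha(\rho)/6$, $T_0=(2\sup|S|+1)/\eta$ and $\ell'=\ell-\alpha(|x|)+\eta$. For $x,v\in\mathbb R^n$ define

$$
\Lambda_\nu(x,v)=\min_{(y,u)\in\mathbb Z}\big(\ell'(y,u)+\nu|x-y|+\nu|v-f(y,u)|\big).
$$

We claim that for large $\nu$ the action $\int\Lambda_\nu(x,\dot x)\,dt$ of an absolutely continuous curve is

(a) nonnegative if the duration lies in $[T_0,2T_0]$;

(b) at least $-\delta/2$ if the duration is at most $T_0$ and both ends lie in $\mathcal B_\rho$.

Otherwise there are violating curves $x_\nu$ with $\nu\to\infty$. For measurable minimizers $(y_\nu,u_\nu)$, both $x_\nu-y_\nu$ and $\dot x_\nu-f(y_\nu,u_\nu)$ tend to zero in $\mathcal L^1$. So a subsequence converges to an admissible relaxed pair on some interval $[0,T]$. By (sDI), the lower limit of the actions is at least $S(x(T))-S(x(0))+\eta T$. This is at least $1$ in case (a) and at least $-\delta/4$ in case (b), a contradiction.

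Fix such a $\nu$. By subdivision, (a) extends to all durations $T\ge T_0$. Let $\Sigma(x)$ be the infimal action of curves from $\mathcal B_\rho$ to $x$. It is finite and locally Lipschitz, and $-\delta/2\le\Sigma\le0$ on $\mathcal B_\rho$. Appending short segments to curves shows that, almost everywhere,

$$
\nabla\Sigma(x)^\top f(y,u)\le\ell'(y,u)+\nu|x-y|\qquad\text{for all }(y,u)\in\mathbb Z .
$$

After an ordinary mollification, $\Sigma$ is smooth, $|\Sigma|\le3\delta/4$ on $\mathcal B_\rho$, and $\nabla\Sigma^\top f\le\ell'+\eta$ on $\mathbb Z$. It follows that $\nabla(\Sigma\pm\delta\chi)^\top f\le\ell-\eta$ at all points of $\mathbb Z$ with $|x|\ge\rho$. Set

$$
\hat S=\max\big\{\Sigma-\delta\chi,\ \min\{S_{\rm loc},\ \Sigma+\delta\chi\}\big\}. \tag{13}
$$

Then $\hat S=S_{\rm loc}$ on $\mathcal B_\rho$. Outside $\mathcal B_{r/2}$ we have $\hat S=\Sigma$, which defines $\hat S$ on $\mathbb R^n$. Almost everywhere, $\nabla\hat S$ is the gradient of one of the three functions in (13). So $h(x,\nabla\hat S)<0$ almost everywhere in $\mathcal B_r$, with a continuous positive margin off $0$. Graded mollification inside $\mathcal B_r$ completes the proof. ∎

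We arrive at the main result.

**Theorem 8 ((sDI) ⇒ $\mathcal C^2$ storage, and exactness of (LMI)).** *Let Assumptions 1 and 2 hold. Then (2) has a solution $S\in\mathcal C^1(\mathbb R^n)$.*

*If Assumption 3 holds as well, then $\mathcal P\ne\emptyset$, and for a symmetric matrix $P$ the following statements are equivalent.*

*(i) $P$ solves (LMI).*

*(ii) $P=\nabla^2S(\bar x)$ for some $S\in\mathcal C^2(\mathbb R^n)$ satisfying (2).*

*(iii) $P=\nabla^2S(\bar x)$ for some storage function $S$ which is $\mathcal C^2$ near $\bar x$.*

*These solutions of (2) satisfy $\nabla S(\bar x)=-\bar\lambda$ and can be chosen $\mathcal C^\infty$ away from $\bar x$.*

*Proof.* By Lemma 2, graded mollification of $S_0$ gives a local $\mathcal C^1$ solution of (2) with zero gradient at $0$. Lemma 7 makes it global.

Under Assumption 3, Lemma 2 gives (6), and statement (i) of Theorem 6 holds. So (i) ⇒ (ii) follows from Theorem 6 and Lemma 7. The implication (ii) ⇒ (iii) is immediate.

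If (iii) holds, then $\ell-\nabla S^\top f$ has a local minimum at $0$. This forces $\nabla S(0)^\top[A\ B]=0$, and hence $\nabla S(0)=0$. Therefore

$$
0\le\ell-\nabla S^\top f=q-x^\top P(Ax+Bu)+o(|z|^2),
$$

which gives (i). ∎

The following examples show that Theorem 8 is sharp. In all of them $\mathbb X,\mathbb U$ are unit balls and $\bar z=0$. The first two have the form

$$
f=u,\qquad\ell=\tfrac14|u|^2+g(x)^\top u+W(x)+\kappa(x), \tag{14}
$$

where $g,W,\kappa$ are $O(|x|^2)$ and $\kappa>0$ off $0$. Assumptions 2 and 3 then hold. Any $\mathcal C^1$ solution of $|\nabla S-g|^2\le W$ satisfies (2). Conversely, any $\mathcal C^1$ storage function has $\nabla S(0)=0$ and satisfies $|\nabla S-g|^2\le W+\kappa$ near $0$.

**Example 1 (No modulus of continuity for the Hessian).** Let $\varpi$ be any modulus of continuity. We construct smooth planar data which satisfy Assumptions 1–3 and admit no storage function of class $\mathcal C^{2,\varpi}$ near $0$. The building block is the pendulum example of Bernard (2007a, App. A).

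In polar coordinates $(r,\phi)$, let $\chi(r)$ be a cutoff supported in $(\frac12,2)$ and equal to $1$ near $r=1$. Put

$$
S_*=\chi(r)\int_0^\phi\Big(\big|\sin\tfrac t2\big|-\tfrac2\pi\Big)dt,\qquad g_*=-\tfrac2\pi\chi(r)\nabla\phi .
$$

Near the unit circle, $|\nabla S_*-g_*|^2=r^{-2}\sin^2(\phi/2)$ is smooth. Choose a smooth $W_*\ge|\nabla S_*-g_*|^2$, supported in $\mathcal B_3$, with equality near the circle.

Any $\mathcal C^1$ solution of $|\nabla S-g_*|^2\le W_*$ satisfies $\partial_\phi S+2/\pi\le|\sin(\phi/2)|$ on the circle. Both sides have integral $4$, so they are equal. Hence there is no $\mathcal C^2$ solution.

For $k\ge1$ let $\xi_k=2^{k+4}(x-2^{-k}e_1)$ and $c_k=2^{-k^2}$. The discs $\mathcal D_k=\{|\xi_k|\le3\}$ are disjoint. The sums $g=\sum c_kg_*(\xi_k)$ and $W=\sum c_k^2W_*(\xi_k)$ are smooth, and $\sum c_k2^{-k-4}S_*(\xi_k)$ is a $\mathcal C^1$ solution of $|\nabla S-g|^2\le W$.

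By the Arzelà–Ascoli theorem there is $\varepsilon_k>0$ such that no function with $\mathcal C^{2,\varpi}(\mathcal D_k)$-norm at most $k$ satisfies $|\nabla S-g|^2\le W+\varepsilon_k$ on $\mathcal D_k$. Any smooth $\kappa$ as in (14) with $\kappa\le\varepsilon_k$ on each $\mathcal D_k$ gives the claim.

**Example 2 (Polynomial data without $\mathcal C^3$ storage).** In (14) take $n=3$, $\kappa=|x|^6$ and

$$
g=(x_2x_3,\,-x_1x_3,\,0)^\top,\qquad W=M\big((x_1^2+x_2^2-x_3^2)^2+x_1^2x_2^2\big).
$$

The function $W$ vanishes exactly on the four lines $(0,t,\pm t)$ and $(t,0,\pm t)$, and its zeros on the unit sphere are nondegenerate minima. On these lines the gradient of $S=2x_1x_2x_3(x_2^2-x_1^2)/|x|^2$ equals $g$. By homogeneity, $|\nabla S-g|^2\le W$ for large $M$. So Assumptions 1–3 hold.

A $\mathcal C^3$ storage function would satisfy

$$
\partial_1S(0,t,\pm t)=\pm t^2+O(t^3),\qquad\partial_2S(t,0,\pm t)=\mp t^2+O(t^3).
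$$

Subtracting the two signs gives $\partial_1\partial_2\partial_3S(0)=1$ from the first relation and $\partial_1\partial_2\partial_3S(0)=-1$ from the second. In particular, there is no polynomial storage function.

**Example 3 (Assumption 3 is needed).** Consider, with inputs $v,w\in\mathbb R^2$,

$$
\dot x_i=v_i+w_i^2\quad(i=1,2),\qquad\ell=|v|^2+17|x|^2+x_2w_1^2-x_1w_2^2+w_1^6+w_2^6 .
$$

The linearization is controllable and $0\in\mathcal P$. The function $S=-2|x|(x_1+x_2)$ satisfies $\partial_iS\le-|x|$ and $|\nabla S|^2\le32|x|^2$. Hence

$$
\ell-\nabla S^\top f\ge\tfrac12|v|^2+|x|^2+w_1^6+w_2^6,
$$

and Assumption 1 holds.

Suppose that a $\mathcal C^2$ storage function has Hessian $P$ at $0$. Insert $x=\varepsilon\xi$, $w_1^2=\varepsilon t$, $w_2=0$ and $v=0$. Letting $\varepsilon\to0$ and then $t\to\infty$ gives $(P\xi)_1\le\xi_2$ for all $\xi$, so $P_{12}=1$. In the same way $P_{21}=-1$, a contradiction.

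**Example 4 (Assumption 2 is needed).** Let $\dot x=-|x|^2x$ in the plane, and let $\ell=x_1^3+u^2$. The Lipschitz function $S=\frac12|x|^2-x_1^3/|x|^2$ satisfies $\ell-\dot S=|x|^4+u^2$. A $\mathcal C^1$ storage function would give $-|x|^2\nabla S(0)^\top x\le x_1^3$ for all $x$. Both sides are odd, so they would be equal, which is impossible.

### 3.4 Infinite-horizon transversality conditions

Theorem 8 supplies a lower bound on $V_\infty$ which matches the upper bound of Lemma 1 to second order. This determines the adjoints to first order, with no differentiability assumption on $V_\infty$.

**Theorem 9 ((sDI) ⇒ Riccati asymptotics).** *Let Assumptions 1 and 2 hold, and let $V_\infty(x_0)<\infty$. Then optimal pairs exist, and their states tend to $\bar x$. Each has exactly one bounded adjoint $\lambda^\star$ on some interval $[t_1,\infty)$, and $\lambda^\star(t)\to\bar\lambda$. If $x_0$ is close to $\bar x$, one may take $t_1=0$.*

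*If Assumption 3 holds as well, then*

$$
V_\infty(x)=\bar\lambda^\top(x-\bar x)+\tfrac12(x-\bar x)^\top K^+(x-\bar x)+o(|x-\bar x|^2).
$$

*Moreover, the optimal input is an ordinary function on $[t_1,\infty)$ and, uniformly over optimal pairs,*

$$
\begin{aligned}
\lambda^\star&=\bar\lambda+K^+(x^\star-\bar x)+o(|x^\star-\bar x|),\\
u^\star&=\bar u+F^+(x^\star-\bar x)+o(|x^\star-\bar x|).
\end{aligned}
$$

*In this case $\bar x$ is locally exponentially stable for the optimal solutions if and only if $A^+$ is Hurwitz.*

*Proof.* With $S\in\mathcal C^1$ from Theorem 8, the cost equals $\int_0^\infty(\ell-\nabla S^\top f)\,dt-S(x_0)$, and the integrand is nonnegative. Compactness of relaxed pairs and lower semicontinuity give existence. By (4), an optimal pair has a tail on some $[t_1,\infty)$ with $\|z\|_*$ as small as we wish, and $t_1=0$ is possible for small $x_0$.

Let $T>t_1$. By Lemma 1 there is a quadratic function $\varphi\ge V_\infty$ near $x^\star(T)$, with equality at this point. The pair is a strong local minimizer of $\int_{t_1}^T\ell\,dt+\varphi(x(T))$ with free endpoint. The maximum principle (Warga, 1972) gives an adjoint with $\lambda(T)=\nabla\varphi(x^\star(T))$.

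Applying the same input from states near $x^\star(t)$ gives a smooth majorant of $V_\infty$. It touches $V_\infty$ at $x^\star(t)$ and has gradient $\lambda(t)$ there. Hence $\lambda(t)\in\partial V_\infty(x^\star(t))$. Letting $T\to\infty$ along a subsequence yields an adjoint $\lambda^\star$ with this inclusion on $[t_1,\infty)$. It tends to zero by Lemma 1.

Let $\delta$ be the difference of two adjoints. The minimum condition gives $f_u^\top\delta=0$ at interior input values. So $\dot\delta=-A_F(t)^\top\delta$, with $A_F$ from the proof of Lemma 1. Thus $|\delta(t_1)|\le Ce^{-\rho(t-t_1)}|\delta(t)|$, which proves uniqueness among bounded adjoints.

Under Assumption 3, rotate so that $K^+=0$. Theorem 8 with $P=0$, together with (4), gives $V_\infty\ge-o(|x|^2)$. Lemma 1 and (F2) give $V_\infty\le o(|x|^2)$, and also

$$
V_\infty(x+\xi)\le V_\infty(x)+\lambda^\top\xi+o(|x|^2)\qquad\text{for }\lambda\in\partial V_\infty(x),\ |\xi|=|x| .
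$$

Taking $\xi$ opposite to $\lambda$ shows that $|\lambda|=o(|x|)$. The input is the unique maximizer defining $h(x^\star,-\lambda^\star)$, which gives its expansion.

It follows that $\dot x^\star=A^+x^\star+o(|x^\star|)$. Since the origin is stable by (4), it is exponentially stable if $A^+$ is Hurwitz. Conversely, $x^\star(t)=e^{A^+t}x_0+o(|x_0|)$ for each fixed $t$. So a bound $|x^\star(t)|\le Ce^{-\rho t}|x_0|$ passes to $e^{A^+t}$. ∎

### 3.5 Equivalence of smooth dissipativity and stability

Finally, we replace Assumption 1 by a property of the optimal solutions.

**Theorem 10 (Stability ⇔ $\mathcal C^2$ storage).** *Let $\bar\lambda$ solve (3), let Assumptions 2 and 3 hold, and let $\bar u$ be the only minimizer of $H(\bar\lambda,\bar x,\cdot)$ on $\mathbb U$. Suppose that $V_\infty$ is finite, continuous and attained on $\mathbb X$. The following statements are equivalent.*

*(i) Assumption 1 holds.*

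*(ii) Inequality (2) has a solution $S\in\mathcal C^2(\mathbb R^n)$.*

*(iii) There is $\beta\in\mathcal{KL}$ such that all optimal solutions satisfy $|x^\star(t)-\bar x|\le\beta(|x_0-\bar x|,t)$.*

*Proof.* Theorem 8 gives (i) ⇔ (ii). Under (i), inequality (4) gives stability. As $V_\infty+S$ is bounded, (4) also bounds the time needed to enter any given ball. This proves (iii).

Assume (iii). Define the excess of an admissible pair on $[0,T]$ by

$$
\mathcal E=\int_0^T\ell\,dt+V_\infty(x(T))-V_\infty(x(0))\ge0 .
$$

It is additive under concatenation and unchanged by rotation. A pair with $\mathcal E=0$ extends to an optimal one, so it obeys the bound in (iii).

*Strictness in the state.* Given $r>0$, choose $\rho>0$ and $T\ge1$ with $\beta(\rho,0)<r$ and $\beta(\max_{\mathbb X}|x|,T)<\rho$. By compactness there is $\varepsilon\in(0,1)$ with the following property. Every pair on $[0,T]$ with $\mathcal E<\varepsilon$ ends in $\mathcal B_\rho$, and it stays in $\mathcal B_r$ if it starts in $\mathcal B_\rho$.

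Extend an arbitrary finite pair optimally, and cut it into pieces of length $T$. A piece not contained in $\mathcal B_r$ has excess at least $\varepsilon$, or follows such a piece, or is the first piece and has $|x_0|>\rho$. So the time spent outside $\mathcal B_r$ is at most $T(2\mathcal E/\varepsilon+1_{|x_0|>\rho})$.

Take $r=1/j$, multiply this bound by $2^{-j}\varepsilon/(2T)$, and sum over $j\ge1$. We obtain

$$
\int\alpha_1(|x|)\,dt\le\mathcal E+\mu(x_0),
$$

where $\alpha_1\in\mathcal K$, and $\mu$ is bounded with $\mu(x_0)\to\mu(0)=0$ as $x_0\to0$. Let $S_1(x_0)$ be the supremum of $\int\alpha_1(|x|)\,dt-\mathcal E$ over finite pairs from $x_0$. Then $0\le S_1\le\mu$. By concatenation, $S_1-V_\infty$ is a storage function with dissipation rate $\alpha_1(|x|)$.

*Strictness in the input.* Along optimal pairs with $x_0\to0$, both $|x^\star(t)|$ and $\int_t^{t+1}\ell=V_\infty(x^\star(t))-V_\infty(x^\star(t+1))$ tend to zero, uniformly in $t$. After rotation by $\bar\lambda^\top x$ we have $\ell(0,u)>0$ for $u\ne0$, so $\|z\|_*\to0$. The proof of Lemma 1 therefore applies, and the Lipschitz constant of $V_\infty$ on $\mathcal B_r$ tends to zero with $r$.

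Choose a continuous $\mu_1$ with $\mu_1(0)=0$ which dominates $|\nabla V_\infty^\top f|$ on a small ball and exceeds $\max\ell$ outside a smaller one. Put $\kappa_1(z)=\max\{0,\ell(z)-\mu_1(|x|)\}$. Then $\ell+\nabla V_\infty^\top f\ge\kappa_1$ for almost all $x$ in the first ball and all $u\in\mathbb U$. Mollification gives $\mathcal E\ge\int\kappa_1\,dt$ for pairs in this ball, and subdivision extends this to all pairs.

Thus $\frac12S_1-V_\infty$ is a storage function with the continuous dissipation rate $\frac12(\alpha_1+\kappa_1)$, which is positive on $\mathbb Z\setminus\{0\}$. It is continuous at $0$, which proves (i). ∎

## 4 Discussion

### 4.1 Overview of results

The table lists what can be guaranteed under Assumption 1.

| Further hypotheses | Strict storage function | Limit |
|---|---|---|
| none | need not be $\mathcal C^1$ | Example 4 |
| Assumption 2 | $\mathcal C^1$ | not $\mathcal C^2$, even with controllability (Example 3) |
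| Assumptions 2 and 3 | $\mathcal C^2$, with any Hessian in $\mathcal P$ at $\bar x$ | not $\mathcal C^{2,\varpi}$ (Example 1) |

*Scope.* We have assumed product constraints and an interior steady state. Constraints may be active elsewhere, and no regularity of their boundaries is needed. Constraints active at the steady state and optimal periodic orbits are not treated.

*Rates.* Polynomial dissipation rates do not by themselves give exponential stability. For $\dot x=u$ and $\ell=u^2+x^4$, the optimal closed loop near $0$ is $\dot x=-x|x|$. This agrees with Theorem 9, since $A^+=0$.

### 4.2 Links to existing results

*Regularity of storage functions.* Polushin and Marquez (2005) derive continuity from controllability properties. Rosier and Sontag (2000) exhibit gaps between continuous, Lipschitz and differentiable storage functions for $\mathcal L^2$-gain inequalities, and they obtain smoothness after an arbitrarily small increase of the gain. Theorem 8 leaves the supply rate unchanged. Local smooth solutions from stable manifolds (Lukes, 1969; van der Schaft, 1992) require hyperbolicity. To our knowledge, neither $\mathcal C^2$ regularity nor the exactness of (LMI) was known in the critical case.

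*Critical subsolutions.* For $\dot x=u$ and a Tonelli Lagrangian, storage functions correspond to the critical subsolutions of weak KAM theory. Fathi and Siconolfi (2004) constructed $\mathcal C^1$ critical subsolutions which are strict off the Aubry set. Bernard (2007a) obtained $\mathcal C^{1,1}$, which is optimal for general Aubry sets. Bernard (2007b) obtained smooth ones when the Aubry set consists of finitely many hyperbolic fixed points or periodic orbits. The generic smoothness result in arXiv:2612.20702 proceeds through this hyperbolic case.

Theorem 8 removes hyperbolicity for fixed points: *a $\mathcal C^\infty$ Tonelli Hamiltonian on a closed manifold with finite Aubry set has a $\mathcal C^2$ critical subsolution which is strict off that set.* Indeed, the Aubry set then consists of equilibria. A strict $\mathcal C^1$ subsolution $\Sigma$ verifies Assumption 1 in a chart around each of them. Theorem 8 gives local strict $\mathcal C^2$ subsolutions, which are joined to $\Sigma$ by (13) and graded mollification.

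*Origin of the techniques.* Regularizing a semiconvex subsolution by the Lax–Oleinik semigroup for a fixed short time is due to Bernard (2007a). Arnaud (2011) interpreted this as the Hamiltonian flow acting on the graph of a generalized differential. Proposition 5 builds on that picture. What it adds is the Hamiltonian $\tau h_c$ with unbounded $\tau$, which lets the duration diverge while keeping the map symplectic and the inequality exact. Theorem 6 is a counterpart of the reduction principle for stability of Pliss (1964). Hamiltonian reduction to center manifolds is treated by Mielke (1991).

*Transversality and stability.* Halkin (1974) showed that infinite-horizon adjoints need not tend to zero. The limit $\bar\lambda$ under strict dissipativity, and the identity $\nabla V_\infty(\bar x)=\bar\lambda=-\nabla S(\bar x)$ for differentiable $V_\infty$ and $S$, appear in Faulwasser and Kellett (2021). Theorem 9 adds the next term and assumes no differentiability. Its restriction to bounded adjoints is needed: for $\dot x=-x$ and $\ell=x^2+u^2$, every $\lambda=x+\sigma e^t$ with $\sigma\in\mathbb R$ is an adjoint.

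The inclusion of adjoints in the superdifferential goes back to Cannarsa and Frankowska (1991), and the hyperbolic case is covered by turnpike theory (Trélat and Zuazua, 2015). The step from stability to a nonsmooth storage function in Theorem 10 is in the spirit of Grüne and Müller (2016).

## 5 Conclusions

We have studied smooth, compactly constrained OCPs at an interior, nonsingular steady state with stabilizable linearization. In this setting, strict dissipativity in the sense of Assumption 1 always has a $\mathcal C^2$ certificate, and no better regularity can be guaranteed. Willems' inequality describes the Hessians of these certificates exactly, including the critical case. The maximal Riccati solution gives the leading terms of the value function, the adjoints and the optimal inputs. Whether the same holds at optimal periodic orbits is left open.
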